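# VISIT-COUNT PENALTIES: FINITE-BUDGET GUARANTEES FOR CONSTRAINED METROPOLIS SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive penalties are meant to replace penalties designed by hand. We bound the cost of this replacement for Metropolis–Hastings search on an arbitrary finite landscape whose evaluator feedback takes $N$ values. Suppose some fixed assignment of penalties to these values reaches a target in expected time $T$ from every candidate it does not reject. We prove that penalizing each value by its visit count, with a cap and restarts, reaches the target with probability $1/2$ within $\widetilde O(N^2(N+H+R)T)$ mutations. Here $R$ is the range of the unknown penalties and $e^{-H}$ is the Gibbs probability of the initial candidate. The uncapped rule is the constant-step Wang–Landau algorithm. We show that it samples feasible solutions in time polynomial in $N$, $H$, $R$ and the relaxation time of any one fixed assignment that gives them constant mass. No mixing assumption is made about the penalties used along the way. For $K$ integer-valued constraints, we also compete with any bounded penalty vector whose escape cost with unit margin is $T$, at overhead $(K+1)^{O(\log 2T)}$. Lower bounds show that this exponent has the right order, and that no black-box method avoids a nearly linear overhead in $N$.

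## 1 INTRODUCTION

Mutation-based search often has to pass through infeasible candidates to improve a feasible one. A penalty decides which of these passages are open. If it is too weak, the search remains among infeasible candidates, and if it is too strong, the passages close. Good penalties are usually found separately for each task.

CAP (Anonymous, 2026) aims to remove this step by fitting the weakest penalty vector consistent with an archive. Its convergence theorems assume an oracle that globally maximizes each penalized objective. Under such an oracle a large penalty does no harm, so the theory does not capture the trade-off that motivates the method. The paper leaves approximate search and finite budgets to future work.

We study the question behind that program. *If some hand-designed penalty would make a given mutation operator succeed quickly, can a general-purpose rule succeed almost as quickly without knowing it?*

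The difficulty is circular. Learning penalties appears to require representative samples, while the search may produce such samples only after good penalties are known. Existing analyses avoid the circle by assuming that the search mixes under all the penalties it might use, or by constructing an annealing path for a particular problem.

We show that neither is needed when each feedback value has its own penalty. The rule is to add a small constant to the penalty of the current feedback value after every step. Our contributions are as follows.

1. **Optimization.** On any finite landscape with Metropolis–Hastings selection, a capped version of the rule matches the worst-start running time of every fixed penalty table, up to a factor $\widetilde O(N^2(N+H+R))$. For symmetric mutation, the comparison extends to every fixed elitist ranking of the feedback values.
2. **Sampling.** The uncapped rule samples from, and estimates the relative sizes of, the feedback classes to which a rapidly mixing table gives non-negligible mass. In particular, constant-step Wang–Landau has a polynomial convergence bound that requires mixing of its ideal chain only.
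3. **Penalty vectors and limits.** For $K$ integer-valued constraints and a benchmark vector with a margin, we obtain upper and lower bounds whose exponents agree up to a constant factor. We also show that the first result fails exponentially if its worst-start hypothesis or its Hastings correction is dropped.

## 2 RELATED WORK

Penalizing what a search encounters often is an established heuristic. It appears in the breakout method (Morris, 1993), guided local search (Voudouris & Tsang, 1999) and frequency fitness assignment (Weise et al., 2014). The update studied here is that of Wang & Landau (2001). Our contribution is its analysis and the two restart schemes built on it.

Convergence of Wang–Landau and related algorithms was proved by Liang et al. (2007), Atchadé & Liu (2010) and Fort et al. (2015). Jacob & Ryder (2014) proved that the constant-step algorithm reaches a flat histogram in finite time. These results rely on ergodicity conditions that hold across the weights the algorithm may use. They do not bound its running time by that of the ideal chain. Fort et al. (2014) quantify the speedup on a three-state example. We know of no earlier general polynomial bound that assumes good behavior at only one, unknown, choice of weights.

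Jerrum et al. (2004) met the same circularity for bipartite perfect matchings and resolved it by annealing from the complete graph. Chen et al. (2026) reduced the running time to $\widetilde O(n^3)$, and Chen & Liu (2026) treat common bases of two matroids. These algorithms exploit the structure of their problems. Our bounds are larger, but they need neither that structure nor an annealing path.

Several proof ingredients have precedents. Liu et al. (2024) use entropy dissipation to study a fixed chain before it mixes. Lelièvre et al. (2008) apply entropy methods to a mean-field adaptive dynamics, and Benaïm & Gauthier (2017) analyze self-repelling diffusions on the joint space of position and memory. Our one-step entropy inequality is a variant of one by Miclo (1997). The Lyapunov function in Appendix A.3 extends that of Fort et al. (2015) to non-flat benchmarks.

## 3 VISIT-COUNT PENALTIES: FORMULATION AND THEORY

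### 3.1 Problem Formulation

We maximize $f(x)$ over $x\in\mathcal X$ subject to $\mathbf v(x)\le 0$, where $\mathbf v$ has $K$ components. Write $\mathbf u=[\mathbf v]_+$. An inverse temperature is absorbed into $f$, and $\pi$ is the probability distribution proportional to $e^{f}$. The search starts at $x_0$, and
$$H=\log\frac1{\pi(x_0)}\le \log|\mathcal X|+\max f-f(x_0).$$

A *feedback map* $c:\mathcal X\to\{1,\dots,N\}$ divides the candidates into nonempty *cells* $\mathcal X_1,\dots,\mathcal X_N$. For example, $c(x)$ may record the set of violated constraints, the vector $\mathbf u(x)$, or the whole evaluator output.

A *penalty table* is a vector $\theta\in(\mathbb R\cup\{\infty\})^N$, with fitness
$$F_\theta(x)=f(x)-\theta_{c(x)}.$$
An infinite entry means rejection. The *range* of a table is the difference between its largest and smallest finite entries. When $c$ records $\mathbf u$, tables include hard rejection, all linear penalties $\boldsymbol\lambda^\top\mathbf u$, and all nonlinear functions of $\mathbf u$.

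Given a mutation kernel $Q$, the search $P_\theta$ draws an offspring $y\sim Q(x,\cdot)$ and accepts it with probability
$$\min\Big\{1,\ e^{F_\theta(y)-F_\theta(x)}\,\frac{Q(y,x)}{Q(x,y)}\Big\}.$$

**Assumption 1.** *The space $\mathcal X$ is finite, $Q(x,x)\ge 1/2$ for all $x$, and the Hastings ratio $Q(y,x)/Q(x,y)$ can be evaluated.*

The holding condition can be arranged by skipping each mutation with probability $1/2$. For symmetric mutation, such as bit flips, the Hastings ratio is one. The notation $\widetilde O$ hides logarithmic factors in the displayed parameters.

### 3.2 Visit-Count Update

**Definition 1 (VCP).** Given a step size $\eta\in(0,1]$, an initial table $\theta^0$ and $X_0=x_0$, the *visit-count penalty* process is
$$X_{t+1}\sim P_{\theta^t}(X_t,\cdot),\qquad \theta^{t+1}=\theta^t+\eta\,\mathbf e_{c(X_{t+1})}.$$
Every step counts as a visit, including a step whose offspring is rejected.

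A benchmark may reject a cell that is almost impossible to leave once entered. To compete with such benchmarks, we give each cell a budget.

> **Algorithm 1** Capped VCP.
>
> **Require:** a visit budget $b\in\mathbb N$ and a level $0<B\le b$.
> 1. Set $\eta=B/b$ and $\theta=0$, and start at $x_0$.
> 2. Run VCP until some finite entry $\theta_i$ reaches $B$.
> 3. If $i\ne c(x_0)$, set $\theta_i=\infty$, return to $x_0$, and go to step 2, keeping the other entries.
> 4. Return the best feasible candidate visited, if there is one.

### 3.3 Theory Overview

Let $A\subseteq\mathcal X$ be a target set, such as the set of constrained optima. The table $\theta^*$ below is used only in the analysis.

**Theorem 1 (Competing with every fixed table).** *Under Assumption 1, suppose a table $\theta^*$ of range at most $R$ gives $x_0$ a finite penalty. Suppose also that $P_{\theta^*}$ reaches $A$ in expected time at most $T\ge1$ from every candidate of finite penalty. If $2(R+\log 2N)\le B\le b$, then Algorithm 1 uses at most $Nb$ mutations and misses $A$ with probability at most*
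$$\frac{4NT\,\big(H+2B+N\log(Nb+1)\big)}{b}.$$
*In particular, $\widetilde O\big(N^2(N+H+R)\,T\big)$ mutations suffice for success probability $1/2$.*

The parameters $T$, $H$ and $R$ need not be known. Trying $b=2,4,8,\dots$, each with every power of two $2\le B\le b$, costs one more logarithmic factor.

The theorem also covers rank-based constraint handling. Given a ranking of the cells, with ties allowed, the associated *elitist search* accepts an offspring exactly when its cell is ranked no worse than its parent's. When cells record $(f,\mathbf v)$, this includes elitist search under any fixed penalty vector and under the feasibility rules of Deb (2000).

**Corollary 1 (Elitist benchmarks).** *Under Assumption 1, let $Q$ be symmetric. Suppose elitist search for some ranking reaches $A$ in expected time at most $T\ge 1$ from every start. Then Algorithm 1, with $f$ replaced by zero in the acceptance probability, reaches $A$ with probability at least $1/2$ within $\widetilde O\big(N^2(N+\log|\mathcal X|)\,T\big)$ mutations.*

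The next result concerns VCP without caps or restarts. Cell 1 is any cell of interest, such as the feasible set. The relaxation time of a chain is the inverse of its spectral gap.

**Theorem 2 (Sampling and estimation from one good table).** *Under Assumption 1, suppose a table $\theta^*$ has finite entries, range at most $R$, and relaxation time at most $\tau\ge1$. Let $m_i$ be the stationary probability of cell $i$ under $P_{\theta^*}$, and suppose $m_1\ge p$. For $0<\varepsilon\le1/2$ there are parameters*
$$\eta=\Theta\Big(\frac{p\varepsilon^3}{N\tau}\Big),\qquad b=\widetilde O\Big(\frac{N\tau(1+H+R)}{p^2\varepsilon^6}\Big),$$
*depending only on the displayed quantities, with the following property. Choose $k$ uniformly from $\{1,\dots,b\}$. Run VCP from $\theta^0=0$ until its $k$-th visit to cell 1, declaring failure after $2Nb$ steps. Let $Y$ be the candidate at that visit and $\theta$ the table under which it was drawn. Then:*

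1. *The law of $Y$, with failure counted as a separate outcome, is within $\varepsilon$ of $\pi(\cdot\mid\mathcal X_1)$ in total variation.*
2. *With probability at least $1-\varepsilon$, the run does not fail and every cell with $m_i\ge p$ satisfies*
$$\Big|\theta_i-\theta_1-\log\frac{\pi(\mathcal X_i)}{\pi(\mathcal X_1)}\Big|\le\varepsilon .$$

The ideal Wang–Landau table is $\theta_i^*=\log\pi(\mathcal X_i)$, which has $m_i=1/N$. Substituting it gives the following.

**Corollary 2 (Wang–Landau).** *Under Assumption 1, suppose the ideal flat-histogram chain has relaxation time at most $\tau\ge1$. With the step size and stopping rule of Theorem 2, constant-step Wang–Landau estimates all ratios $\pi(\mathcal X_i)/\pi(\mathcal X_1)$ within a factor $e^{\pm\varepsilon}$, with probability at least $1-\varepsilon$, in*
$$\widetilde O\big(N^4\tau\,\varepsilon^{-6}\,(1+\log(1/\min\nolimits_x\pi(x)))\big)$$
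*steps from any start.*

As an example, let $\mathcal X$ consist of the perfect and near-perfect matchings of $K_{n,n}$. Let $e^{f}$ be the product of positive edge weights, and let $c$ record the unmatched vertices. Let $Q$ make the add, delete and slide proposals of Jerrum et al. (2004).

**Corollary 3 (Assignment constraints without annealing).** *For edge weights in $[e^{-\Lambda},1]$, VCP samples a perfect matching with probability proportional to its weight, up to total variation error $\varepsilon$, in $\mathrm{poly}(n,\Lambda,1/\varepsilon)$ steps.*

Polynomial-time sampling is known for this problem. The corollary shows that the generic rule achieves it on the input instance itself. All proofs are in Appendix A.

## 4 COMPETING WITH PENALTY VECTORS

The number of violation vectors can be exponential in $K$. We now identify a condition under which far fewer cells suffice. In this section $\mathbf u$ is integer-valued, $x_0$ is feasible, and $A\not\ni x_0$ is a set of feasible candidates, such as those that improve on $x_0$. Write $F_{\boldsymbol\lambda}=f-\boldsymbol\lambda^\top\mathbf u$.

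**Definition 2 (Escape cost with margin).** Let $q(\boldsymbol\lambda)$ be the probability that Metropolis–Hastings search with fitness $F_{\boldsymbol\lambda}$, started at $x_0$, reaches $A$ before returning to $x_0$. A holding step counts as a return. For $\gamma\ge0$, set
$$T_\gamma(\boldsymbol\lambda)=\frac1{q(\boldsymbol\lambda)}\sum_{x\notin A}\exp\big(F_{\boldsymbol\lambda-\gamma\mathbf 1}(x)-f(x_0)\big).$$

The sum bounds the expected length of an excursion from $x_0$, so $T_\gamma$ bounds the expected time to reach $A$. A small sum is an aggregate form of CAP's frontier inequalities. It says that the candidates outside $A$ do not greatly outweigh the incumbent, even after each coefficient is lowered by $\gamma$.

> **Algorithm 2** Anchored VCP.
>
> **Require:** bounds $T\ge1$ and $\Lambda\ge0$, and a margin $\gamma>0$.
> 1. Set $w=\lceil\gamma^{-1}\log 4T\rceil$, $N=(K+1)^w$, $\Gamma=N(\log 16N+w\Lambda+1)$ and $L=\lceil800\,\Gamma T\rceil$.
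> 2. Fix the penalty of $x_0$ at zero, and reject candidates with $\|\mathbf u\|_1>w$. Group the remaining candidates into cells by $\mathbf u$, each with initial penalty $-\log16N$.
> 3. With $\theta$ frozen, run $P_\theta$ from $x_0$ until it returns to $x_0$ or has made $L$ steps.
> 4. Add $1/L$ to $\theta_i$ for each visit to cell $i$ in that run. Stop if an entry exceeds $w\Lambda$, and otherwise go to step 3.

**Theorem 3 (Vectors with a margin).** *Under Assumption 1 and the conventions of this section, suppose some $\boldsymbol\lambda\in[0,\Lambda]^K$ has $T_\gamma(\boldsymbol\lambda)\le T$. With probability at least $3/4$, Algorithm 2 reaches $A$ within*
$$O(\Gamma^2T)=(K+1)^{O(1+\gamma^{-1}\log 4T)}\,(1+\Lambda)^2\,T$$
*mutations.*

The bound is polynomial for margin $\log(K+1)$ and quasi-polynomial for constant margin. A grid search over $\boldsymbol\lambda$ has size exponential in $K$.

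## 5 LOWER BOUNDS

A *black-box algorithm* starts with an archive containing $x_0$. At each step it selects any archived candidate, draws an offspring from $Q$, and adds the evaluated offspring to the archive. It may use arbitrary penalties, populations and islands. Below, an algorithm *needs* $t$ mutations if fewer do not reach the optimum with probability $1/2$.

**Theorem 4 (Limits of adaptation).** *For every black-box algorithm and every integer $w\ge1$, there are instances of each of the following kinds. All have violations in $\{0,1\}$, and $Q$ is symmetric in (a)–(c).*

*(a) For any $T\ge200w^2$, there are $K=2w$ constraints and $N=2^{w+1}-1$ violation vectors. A fixed penalty vector satisfies the hypothesis of Theorem 1 with this $T$ and with $H,R=O(w\log2w)$. The algorithm needs $NT/(8e(w+1))$ mutations.*

*(b) For any $K\ge2w$ and $\gamma\ge0$, some $\boldsymbol\lambda\in[0,\log K]^K$ has $T_\gamma(\boldsymbol\lambda)\le44Kwe^{\gamma w}$. The algorithm needs $\lfloor K/w\rfloor^w$ mutations.*

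*(c) There are $N=2w+1$ cells, and a fixed table reaches the optimum from $x_0$ in expected time $O(w^2)$. The algorithm needs $2^w$ mutations.*

*(d) There are $N=2w+1$ cells, and a fixed table used without the Hastings ratio reaches the optimum in expected time $O(w^2)$ from every candidate of finite penalty. The algorithm needs $2^w$ mutations.*

Part (a) shows that the overhead in Theorem 1 must be nearly linear in $N$. It also shows that no black-box method competes with the best penalty vector at overhead polynomial in $K$ on all landscapes.

In part (b), take $\gamma=1$ and $\log K\le w\le\sqrt K$. The lower bound becomes $K^{\Omega(\log T)}$ for $T=44Kwe^w$, which matches Theorem 3 up to the constant in the exponent.

Parts (c) and (d) show that the overhead becomes exponential in $N$ if either of two hypotheses of Theorem 1 is removed.

## 6 DISCUSSION AND CONCLUSION

For Metropolis–Hastings search with polynomially many feedback values and polynomial $H$ and $R$, one efficient fixed penalty table is enough to make a generic adaptive rule efficient. Efficiency here means a small worst-start hitting time, or rapid mixing with non-negligible feasible mass. The proofs support CAP's preference for weak penalties: lowering a penalty never lowers an unnormalized conductance, so the analysis only has to control the cells that are penalized most in excess.

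The results do not analyze CAP-Evolve itself. A language-model mutation operator is covered only if its forward and reverse proposal probabilities enter the acceptance rule. We have also not determined the exact dependence on $N$ in Theorem 1, which lies between nearly linear and cubic, and the dependence on $\varepsilon$ in Theorem 2 is unlikely to be optimal.

## A COMPLETE THEORY AND PROOFS

### A.1 Setup and Common Properties

Define unnormalized weights, conductances and the Dirichlet form by
$$\mu_\theta(x)=\pi(x)e^{-\theta_{c(x)}},\qquad C_\theta(x,y)=\min\{\mu_\theta(x)Q(x,y),\ \mu_\theta(y)Q(y,x)\},$$
$$\mathcal E_\theta(g)=\tfrac12\sum_{x\ne y}C_\theta(x,y)\,(g(x)-g(y))^2 .$$
On the support of $\mu_\theta$ we have $\mu_\theta(x)P_\theta(x,y)=C_\theta(x,y)$ for $x\ne y$. Thus $P_\theta$ is reversible, and $P_\theta(x,x)\ge1/2$.

Conductances are monotone and homogeneous in the weights. Therefore
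$$\theta_i\le\theta_i^*+M\ \text{ whenever }\theta_i^*<\infty\qquad\Longrightarrow\qquad \mathcal E_{\theta^*}\le e^{M}\,\mathcal E_\theta. \tag{A.1}$$

We use three standard facts about a finite reversible chain with weights $\mu$ and Dirichlet form $\mathcal E$ (Aldous & Fill, 2002, Chapters 2–3).

- **(F1)** If the expected time to reach $A$ is at most $T$ from every state, then $\sum_x\mu(x)g(x)^2\le T\,\mathcal E(g)$ for all $g$ vanishing on $A$. Indeed, the Green matrix of the chain killed on $A$ has row sums, and hence spectral radius, at most $T$.
- **(F2)** An excursion from $x_0$ visits $y$ at most $\mu(y)/\mu(x_0)$ times in expectation.
- **(F3)** The probability of reaching $A$ before returning to $x_0$ equals $\min\{\mathcal E(g):g(x_0)=1,\ g|_A=0\}/\mu(x_0)$.

The next lemma is the main tool, and it involves no benchmark. It rests on the fact that the visit-count update can be undone: the new table and the current candidate determine the old table.

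**Lemma A.1 (Entropy budget).** *Run VCP from a fixed pair $(x_0,\theta^0)$ with $\theta^0\in[0,\infty]^N$ and $\mu_{\theta^0}(x_0)>0$. Let $A\subseteq\mathcal X$, possibly empty. Let $\mathcal D$ be a set of pairs $(x,\theta)$ that contains all pairs with $x\in A$. Let $\sigma$ be the first time that $(X_t,\theta^t)\in\mathcal D$, and suppose $\sigma\le t_*$ always.*

*Each attainable table $\theta$ determines the time $t$ at which it can occur. Define*
$$\nu_\theta(y)=\Pr(\sigma>t,\ \theta^t=\theta,\ X_{t+1}=y),\qquad g_\theta=\mathbf 1_{\mathcal X\setminus A}\sqrt{\nu_\theta/\mu_\theta},$$
*with $g_\theta=0$ off the support of $\mu_\theta$. Then*
$$\sum_\theta\mathcal E_\theta(g_\theta)\le\log\frac1{\mu_{\theta^0}(x_0)}+\eta\,\mathbb E\sigma+N\log(t_*+1).$$

*Proof.* Let $\rho_\theta(x)=\Pr(\sigma\ge t,\ \theta^t=\theta,\ X_t=x)$. Let $\rho^\circ_\theta$ be its restriction to those $x$ with $(x,\theta)\notin\mathcal D$. Then $\nu_\theta=\rho_\theta^\circ P_\theta$. Put
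$$\ell(x,\theta)=\log\frac{\rho_\theta(x)}{\mu_\theta(x)},\qquad D_\theta=\sum_x\rho^\circ_\theta(x)\log\frac{\rho^\circ_\theta(x)}{\mu_\theta(x)}-\sum_y\nu_\theta(y)\log\frac{\nu_\theta(y)}{\mu_\theta(y)}.$$

If $\theta'=\theta+\eta\mathbf e_{c(y)}$, then the pair $(y,\theta')$ can be entered only from the table $\theta$. Hence $\rho_{\theta'}(y)=\nu_\theta(y)$, while $\mu_{\theta'}(y)=e^{-\eta}\mu_\theta(y)$. It follows that
$$\ell(y,\theta')=\log\frac{\nu_\theta(y)}{\mu_\theta(y)}+\eta.$$
Summing the expected increments of $\ell$ up to time $\sigma$ gives
$$\mathbb E\,\ell(X_\sigma,\theta^\sigma)=\log\frac1{\mu_{\theta^0}(x_0)}+\eta\,\mathbb E\sigma-\sum_\theta D_\theta. \tag{A.2}$$

The law of $(X_\sigma,\theta^\sigma)$ is $\rho$ restricted to $\mathcal D$. There are at most $(t_*+1)^N$ attainable tables, and each has $\mu_\theta(\mathcal X)\le1$. By Jensen's inequality,
$$-\mathbb E\,\ell(X_\sigma,\theta^\sigma)\le\log\sum_\theta\mu_\theta(\mathcal X)\le N\log(t_*+1).$$
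In view of (A.2), it remains to show that $D_\theta\ge\mathcal E_\theta(g_\theta)$.

Fix $\theta$ and drop it from the notation. Let $\varphi=\rho^\circ/\mu$ and $\psi=\nu/\mu$. The measures $\mu(x)P(x,y)\varphi(x)$ and $\mu(x)P(x,y)\psi(y)$ on pairs have equal total mass, and their relative entropy is $D$. The inequality $\alpha\log(\alpha/\beta)\ge2\alpha-2\sqrt{\alpha\beta}$ therefore yields
$$D\ge\sum_xJ(x),\qquad J(x):=\mu(x)\sum_yP(x,y)\big(\sqrt{\varphi(x)}-\sqrt{\psi(y)}\big)^2 .$$

For $x\in A$ we have $\varphi(x)=0$, so $J(x)\ge\sum_{y\notin A}C(x,y)g(y)^2$. These terms cover the part of $\mathcal E(g)$ that comes from edges between $A$ and its complement.

For $x\notin A$, use
$$\big(\sqrt{\psi(x)}-\sqrt{\psi(y)}\big)^2\le2\big(\sqrt{\varphi(x)}-\sqrt{\psi(y)}\big)^2+2\big(\sqrt{\varphi(x)}-\sqrt{\psi(x)}\big)^2$$
together with $\sum_{y\ne x}P(x,y)\le P(x,x)$. This gives
$$\tfrac12\sum_{y\notin A,\ y\ne x}C(x,y)(g(x)-g(y))^2\le J(x).$$
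These terms cover the rest of $\mathcal E(g)$. □

### A.2 Competing with a Fixed Table

*Proof of Theorem 1.* Adding a constant to $\theta^*$ does not change $P_{\theta^*}$, so assume its finite entries lie in $[0,R]$. Let $I=\{i:\theta_i^*<\infty\}$. For a table $\theta$ that is finite on $I$, define
$$S(\theta)=\sum_{i\in I}e^{\theta_i-\theta_i^*},\qquad a_i(\theta)=\frac{e^{\theta_i-\theta^*_i}}{S(\theta)}\quad(i\in I), \tag{A.3}$$
and set $a_i=0$ for $i\notin I$. Thus $a$ is concentrated on the cells that are most over-penalized relative to $\theta^*$.

Follow the algorithm until it reaches $A$ or an entry indexed by $I$ reaches $B$. One of these must occur, because $c(x_0)\in I$. Let
$$Z=\sum_t a_{c(X_{t+1})}(\theta^t)\,\mathbf 1\{X_{t+1}\notin A\},$$
where the sum runs over the steps up to that moment.

*Failure makes $Z$ large.* A visit to cell $i$ raises $\log S$ by $\log(1+(e^\eta-1)a_i)\le2\eta a_i$. Initially $S\le N$. If $A$ is missed, then finally $S\ge e^{B-R}$. In that case $2\eta Z\ge B-R-\log N\ge B/2$, so $Z\ge b/4$.

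*The expectation of $Z$ is small.* The restarts divide the run into at most $N$ phases. Condition on the history at the start of a phase. Apply Lemma A.1, where $\mathcal D$ consists of the pairs for which $x\in A$ or some finite entry equals $B$. For each table used in the phase,
$$\sum_{y\notin A}\nu_\theta(y)\,a_{c(y)}(\theta)=\frac1{S(\theta)}\sum_y\mu_{\theta^*}(y)g_\theta(y)^2\le\frac{T}{S(\theta)}\,\mathcal E_{\theta^*}(g_\theta)\le T\,\mathcal E_\theta(g_\theta).$$
The first inequality is (F1). The second is (A.1) with $M=\log S(\theta)$.

At the start of a phase, $\log(1/\mu_\theta(x_0))\le H+B$. The phases have total length at most $Nb$, and $\eta Nb=NB$. Summing the bound of Lemma A.1 over the phases gives
$$\mathbb EZ\le TN\big(H+2B+N\log(Nb+1)\big).$$
Markov's inequality completes the proof. □

*Proof of Corollary 1.* Number the ranks $0,1,\dots$ from best to worst. Let $\theta_i^*$ be $\log 8T$ times the rank of cell $i$. With $f=0$, the chain $P_{\theta^*}$ accepts every offspring that elitist search accepts. It accepts any other offspring with probability at most $1/(8T)$.

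The two searches can therefore be coupled to agree for $\lfloor2T\rfloor$ steps with probability at least $3/4$. Elitist search reaches $A$ in that time with probability at least $1/2$, so $P_{\theta^*}$ does so with probability at least $1/4$ from every start. Its expected hitting time is thus at most $8T$. Apply Theorem 1 with $R=N\log8T$ and $H=\log|\mathcal X|$. □

### A.3 Sampling and Estimation

*Proof of Theorem 2.* Shift $\theta^*$ so that $\mu^*:=\mu_{\theta^*}$ is a probability measure, and write $\mathbb E_*$ for its expectation. Define $S$ and $a_i$ by (A.3), where now $I$ contains all cells. Set
$$r_i=\frac{a_i}{m_i}=\frac{e^{\theta_i}}{S\,\pi(\mathcal X_i)}. \tag{A.4}$$

Run VCP for $t_*=2Nb$ steps, and apply Lemma A.1 with $A=\varnothing$ and $\sigma=t_*$. For each table, put
$$h_\theta=g_\theta/\sqrt{S(\theta)},\qquad \bar h_\theta=\mathbb E_*h_\theta,\qquad s_\theta=\operatorname{Var}_{\mu^*}h_\theta.$$
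Then
$$\nu_\theta(y)\,a_{c(y)}=\mu^*(y)\,h_\theta(y)^2. \tag{A.5}$$
The Poincaré inequality for $P_{\theta^*}$ and (A.1) give $s_\theta\le\tau\,\mathcal E_\theta(g_\theta)$. Hence
$$\sum_\theta s_\theta\le\tau\big(H+\eta t_*+N\log(t_*+1)\big). \tag{A.6}$$

*Step 1: a drift inequality.* Let $V(\theta)=\sum_im_i\log(m_i/a_i)\ge0$. We have $V(0)\le R+\log N$. A visit to cell $i$ changes $V$ by
$$\log(1+(e^\eta-1)a_i)-\eta m_i\le\eta^2-\eta(m_i-a_i).$$
With $\Delta_\theta=\sum_i\nu_\theta(\mathcal X_i)(m_i-a_i)$, it follows that
$$\frac{\mathbb EV(\theta^{t_*})}\eta+\sum_\theta\Delta_\theta\le\frac{R+\log N}\eta+\eta t_*. \tag{A.7}$$

Fix $\theta$, and let $G_i=\min\{1/r_i-1,\ 2\}$. Regard $G$ and $r$ as functions on $\mathcal X$ that are constant on cells. By (A.5),
$$\Delta_\theta=\mathbb E_*\big[h^2(1/r-1)\big]=\mathbb E_*[h^2G]+\sum_i\nu_\theta(\mathcal X_i)(m_i-3a_i)_+ .$$

If $r\ge1/3$, then $G-(1-r)=rG^2$. If $r<1/3$, then $G-(1-r)\ge1=G^2/4$. In both cases $G\ge1-r+G^2/4$. Since $\mathbb E_*r=1$, we obtain $\mathbb E_*G\ge\mathbb E_*G^2/4$. Expanding $h$ around $\bar h$ and using $G\ge-1$ gives
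$$\mathbb E_*[h^2G]\ge\tfrac14\bar h^2\,\mathbb E_*G^2-2\bar h\sqrt{s\,\mathbb E_*G^2}-s\ge\tfrac18\bar h^2\,\mathbb E_*G^2-9s.$$
Combining this with (A.6) and (A.7) yields
$$\frac{\mathbb EV(\theta^{t_*})}\eta+\sum_\theta\Big[\tfrac18\bar h_\theta^2\,\mathbb E_*G_\theta^2+\nu_\theta(\mathcal X_1)(m_1-3a_1)_++s_\theta\Big]\le\Xi, \tag{A.8}$$
where
$$\Xi=\frac{R+\log N}\eta+\eta t_*+10\tau\big(H+\eta t_*+N\log(t_*+1)\big).$$
Every term on the left of (A.8) is nonnegative.

Let $\kappa\in(0,1]$ be a small absolute constant, and take $\eta=\kappa p\varepsilon^3/(44N\tau)$. The terms of $\Xi$ containing $\eta t_*$ then sum to at most $\kappa p\varepsilon^3b/2$. A value of $b$ of the stated order bounds the remaining terms by the same quantity. Thus
$$\Xi\le\kappa\,p\,\varepsilon^3\,b. \tag{A.9}$$

*Step 2: the run rarely fails.* Suppose cell 1 has fewer than $b$ visits at time $t_*$. Some cell has at least $2b$ visits, so $a_1\le e^{R-\eta b}$. Hence
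$$V(\theta^{t_*})\ge p\log(1/a_1)-\log N\ge p\eta b-R-\log N\ge p\eta b-\eta\,\Xi\ge p\eta b/2 .$$
By (A.8) and Markov's inequality, this event has probability at most $2\Xi/(pb)\le2\kappa\varepsilon^3$.

*Step 3: most visits use an accurate table.* Call $\theta$ *accurate* if $|G_i|\le\varepsilon/4$ for every $i$ with $m_i\ge p$. By (A.4), an accurate table satisfies the estimates in part 2 of the theorem. It also has $a_1\ge p/2$.

We bound $\sum\nu_\theta(\mathcal X_1)$ over the inaccurate tables. Those with $r_1\le1/6$ have $m_1-3a_1\ge p/2$, so by (A.8) they contribute at most $2\Xi/p$. For the others, (A.5) gives
$$\nu_\theta(\mathcal X_1)\le\frac{2m_1\bar h_\theta^2+2s_\theta}{a_1}\le12\bar h_\theta^2+\frac{12s_\theta}p ,$$
and inaccuracy gives $\mathbb E_*G_\theta^2\ge p\varepsilon^2/16$. By (A.8) and (A.9),
$$\sum_{\theta\text{ inaccurate}}\nu_\theta(\mathcal X_1)=O\Big(\frac{\Xi}{p\varepsilon^2}\Big)=O(\kappa\varepsilon b). \tag{A.10}$$

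A visit to cell 1 drawn under $\theta$ is the $k$-th such visit exactly when $\theta_1=\eta(k-1)$. The output is therefore $(y,\theta)$ with probability
$$\nu_\theta(y)/b\qquad(y\in\mathcal X_1,\ \theta_1<\eta b). \tag{A.11}$$
For small $\kappa$, Step 2, (A.10) and (A.11) prove part 2.

*Step 4: the candidate has nearly the right law.* Write $\pi_1=\pi(\cdot\mid\mathcal X_1)$, which also equals $\mu^*(\cdot\mid\mathcal X_1)$. Let $U,U'$ be independent with law $\pi_1$. By Cauchy–Schwarz,
$$\mathbb E\big|h(U)^2-\mathbb Eh(U)^2\big|\le\mathbb E\big|h(U)^2-h(U')^2\big|\le\sqrt{8\operatorname{Var}h(U)\cdot\mathbb Eh(U)^2}.$$
Also $\operatorname{Var}h(U)\le s/m_1$. For an accurate table, (A.5) now gives
$$\sum_{y\in\mathcal X_1}\big|\nu_\theta(y)-\nu_\theta(\mathcal X_1)\pi_1(y)\big|\le\sqrt{\frac{8s_\theta\,\nu_\theta(\mathcal X_1)}{a_1}}\le4\sqrt{\frac{s_\theta\,\nu_\theta(\mathcal X_1)}p}.$$

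The sum of $\nu_\theta(\mathcal X_1)$ over tables with $\theta_1<\eta b$ is at most $b$. By (A.11) and Cauchy–Schwarz, the accurate tables contribute at most $4\sqrt{\Xi/(pb)}\le4\sqrt{\kappa\varepsilon^3}$ to the total variation error. Inaccurate tables and failure contribute $O(\kappa\varepsilon)$. For small $\kappa$ the total is at most $\varepsilon$. □

*Proof of Corollary 3.* There are $N=n^2+1$ cells. Let $W_0$ be the total weight of the perfect matchings, and $W_{uv}$ that of the matchings missing $u$ and $v$. Define $\theta^*$ by $e^{-\theta^*}=n^2$ on the feasible cell and $e^{-\theta^*}=W_0/W_{uv}$ on cell $(u,v)$. The feasible cell then has stationary mass $1/2$.

Each neighboring matching is proposed with probability $1/(4n)$, and this kernel satisfies Assumption 1. Chen et al. (2026, Section 3.1 and Lemma 6) prove that the resulting Metropolis chain has relaxation time $O(n^3\log n)$ for all positive edge weights. Finally, $H$ and $R$ are $O(n(\Lambda+\log 2n))$. Apply Theorem 2. □

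### A.4 Penalty Vectors

*Proof of Theorem 3.* There are at most $N=(K+1)^w$ nonnegative integer vectors with $\|\mathbf u\|_1\le w$. Let $\theta^*$ assign $\boldsymbol\lambda^\top\mathbf u\in[0,w\Lambda]$ to the corresponding cells and zero to $x_0$, and let it reject everything else. Let $q^*$ be the probability that $P_{\theta^*}$ reaches $A$ before returning to $x_0$. Put
$$W=\mu_{\theta^*}(\mathcal X\setminus A)/\pi(x_0).$$
By Definition 2, $1\le W\le Tq(\boldsymbol\lambda)$.

*Truncation loses little.* Candidates with $\|\mathbf u\|_1>w$ lie outside $A$. By (F2) and Definition 2, an excursion under $F_{\boldsymbol\lambda}$ visits one of them with probability at most
$$e^{-\gamma w}\,Tq(\boldsymbol\lambda)\le q(\boldsymbol\lambda)/4.$$
Until such a visit, the excursion can be coupled to agree with $P_{\theta^*}$. Hence $q^*\ge\frac34q(\boldsymbol\lambda)$ and $W/q^*\le\frac43T$.

Let $J=\lceil32\Gamma/q^*\rceil$, so that $J\le JW\le44\Gamma T$. Follow the first $J$ excursions of the algorithm. Stop following them if $A$ is reached or if
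$$S=\sum_ie^{\theta_i-\theta_i^*}$$
exceeds one, where the sum runs over the adaptive cells. While $S\le1$ we have $\theta\le\theta^*$, so the algorithm has not stopped.

*The penalties rarely overshoot.* Initially $S\le1/16$. An excursion that misses $A$ and visits cell $i$ exactly $n_i\le L$ times raises $S$ by at most $\frac2L\sum_ie^{\theta_i-\theta_i^*}n_i$. By (F2), the expected increase per excursion is at most
$$\frac2L\sum_ie^{\theta_i-\theta_i^*}\,\frac{\mu_\theta(\mathcal X_i\setminus A)}{\pi(x_0)}\le\frac{2W}L .$$
By Markov's inequality for the stopped process, $S$ exceeds one with probability at most $1/16+2JW/L\le3/16$.

*Without overshoot, the search succeeds.* While $S\le1$, (A.1) and (F3) show that an excursion with no length limit would reach $A$ with probability at least $q^*$. Each actual excursion therefore reaches $A$ or is cut off with conditional probability at least $q^*$.

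A cut-off excursion adds one to $\sum_i\theta_i$. This sum can grow by at most $\Gamma$ in total, so at most $\Gamma$ excursions are cut off. The probability that all $J$ excursions miss $A$ while $S$ stays at most one is thus at most $\Pr(\mathrm{Bin}(J,q^*)\le\Gamma)$. By Chebyshev's inequality, this is at most $1/16$.

The total failure probability is at most $1/4$. In a completed excursion, every step either returns to $x_0$ or adds $1/L$ to an entry. The number of mutations is therefore at most $J+L\Gamma+L=O(\Gamma^2T)$. □

### A.5 Lower Bounds

*Proof of Theorem 4.* Fix $d\ge2$ and $0<\alpha\le1/(4d)$. Consider the tree of strings of length at most $w$ over $\{1,\dots,d\}$, rooted at the empty string $x_0$. Attach one further candidate $z$ to a leaf $y^*$. Mutation crosses each tree edge with probability $1/(4d)$, crosses the edge $y^*z$ with probability $\alpha$, and otherwise holds. This kernel is symmetric and satisfies Assumption 1.

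Set $f=0$ on the tree and $f(z)=1$. The feasible candidates will be $x_0$ and $z$, and the violations will not depend on $y^*$.

*A common bound.* Run the algorithm on the tree without $z$. Mark each draw at a leaf with probability $\alpha$, taken from its holding probability. On the true instance, the run can be coupled to agree with this one until the first marked draw at $y^*$, which is when it finds $z$.

Among $t$ draws, at most $\alpha t$ are marked in expectation. For some choice of $y^*$, the success probability is therefore at most $\alpha t/d^w$. For that instance,
$$\text{the algorithm needs } d^w/(2\alpha)\text{ mutations.} \tag{A.12}$$

*Parts (a) and (b).* Use one constraint for each pair $(j,a)$ of a position and a symbol. A string $x$ violates, by one unit each, exactly the constraints $(j,x_j)$ with $j\le|x|$. Let $\boldsymbol\lambda$ be zero on the constraints $(j,y^*_j)$ and $\log(dw)$ on the others.

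Scale the weights $e^{F_{\boldsymbol\lambda}}$ so that the root has weight one. Every node on the path to $y^*$ then has weight one. The children of any node have total weight at most $1+1/w$ times its own. Hence every subtree weighs at most $e(w+1)$ times its root.

On a tree, the expected time to cross an edge is the weight of the side being left divided by the conductance of the edge. Crossing any tree edge toward $z$ therefore takes expected time at most $4de(w+1)$. Crossing $y^*z$ takes at most $e(w+1)/\alpha$. From every start, the expected time to reach $z$ is at most
$$e(w+1)(8dw+1/\alpha).$$

For (a), take $d=2$ and $\alpha=2e(w+1)/T$. Since $T\ge200w^2$, we have $1/\alpha\ge16w$, and the last display is at most $T$. The range is at most $w\log2w$, and $H=\log(N+e)$. By (A.12), the algorithm needs $2^w/(2\alpha)\ge NT/(8e(w+1))$ mutations.

For (b), take $d=\lfloor K/w\rfloor$ and $\alpha=1/(4d)$, and add $K-dw$ constraints that are never violated. The path from $x_0$ to $z$ has $w+1$ edges of conductance $1/(4d)$, so $q(\boldsymbol\lambda)=1/(4d(w+1))$. The sum in Definition 2 is at most $e(w+1)e^{\gamma w}$. Thus
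$$T_\gamma(\boldsymbol\lambda)\le4ed(w+1)^2e^{\gamma w}\le44Kwe^{\gamma w},$$
and (A.12) gives the claim.

*Parts (c) and (d).* Take $d=2$ and $\alpha=1/8$. Now let a nonempty string $x$ violate only the constraint $(|x|,x_{|x|})$, so that there are $2w+1$ violation vectors. Give penalty zero to the feasible cell and to the cells $(j,y_j^*)$, and reject the other cells. From $x_0$ the search is a lazy walk on the path to $z$. It arrives in expected time $T_0=O(w^2)$. Together with (A.12), this proves (c).

For (d), also let every tree node propose $x_0$ with additional probability $1/(8T_0)$, taken from its holding probability. Without the Hastings ratio, this proposal is always accepted. From any tree node of finite penalty, the search reaches $x_0$ or $z$ in expected time at most $8T_0$. From $x_0$, it reaches $z$ within $2T_0$ steps with probability at least $1/2-1/4$. Its expected time to reach $z$ is therefore at most $40T_0$. The argument for (A.12) is unchanged. □
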